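# On the Bias of Subsampled Gradients in Min-Max Optimization: A Short Proof

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $\xi_1,\dots,\xi_N$, $N\ge2$, be a data set and let $l(\theta,\xi)$ be a loss that is differentiable in $\theta$. Let $\phi\ge0$ be a convex function on $(0,\infty)$ whose only zero is at $1$, and put $\phi(0):=\phi(0+)$, which may be infinite. For a radius $\rho>0$, the robust loss is

$$R(\theta)=\max_{P}\Big\{\sum_{n=1}^N p_n\,l(\theta,\xi_n)\ \Big|\ \frac1N\sum_{n=1}^N\phi(Np_n)\le\rho\Big\},\tag{1}$$

where $P=(p_n)$ ranges over probability mass functions (pmfs). When the maximizer $P^*$ is unique, Danskin's theorem gives $\nabla R(\theta)=\sum_n p_n^*\nabla_\theta l(\theta,\xi_n)$.

To minimize $R$ for large $N$, Ghosh, Squillante and Wollega [2] draw a set $\mathcal M$ of $M$ indices uniformly without replacement and solve, over pmfs $\hat P$ on $\mathcal M$,

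$$\hat R_{\mathcal M}(\theta)=\max_{\hat P}\Big\{\sum_{m\in\mathcal M}\hat p_m\,l(\theta,\xi_m)\ \Big|\ \frac1M\sum_{m\in\mathcal M}\phi(M\hat p_m)\le\rho+\eta_M\Big\}.\tag{2}$$

Here $\eta_M=c\,(\frac1M-\frac1N)^{(1-\delta)/2}$ with $c>0$ and $0<\delta<1$. A solution $\hat P^*$ yields the sub-gradient $\nabla\hat R_{\mathcal M}(\theta)=\sum_m\hat p^*_m\nabla_\theta l(\theta,\xi_m)$. Their main result [2, Theorem 3] is the bias bound

$$\big\|\mathbb E[\nabla\hat R_{\mathcal M}(\theta)]-\nabla R(\theta)\big\|_2^2\le C\eta_M^2 .\tag{3}$$

It assumes that $P^*$ is unique, $\rho\ll1$, $M$ is large, and $\phi$ obeys a continuity condition. (It is printed there with an arrow; [2, Remark 1] and [3, Corollary 1] show that the order bound (3) is meant.)

The proof outlined in [2] restricts $P^*$ to $\mathcal M$ and renormalizes it. It then shows that, with high probability, the random normalizer is positive and the new pmf is feasible for (2). Finally it estimates the objective value of this pmf and passes to gradients through the fundamental theorem of calculus. Longer treatments appear in [1, 3, 4], and we know of no other proof. Levy, Carmon, Duchi and Sidford [7] and Li [8] bound the error in the optimal *value* under independent sampling. For penalized formulations, [7] also bounds the gradient variance, using the fact that raising one loss lowers all the other weights.

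For one fixed data set, some finite $C$ in (3) exists trivially, since $M$ takes finitely many values and the bias vanishes at $M=N$. The substance of (3) therefore lies in what $C$ depends on. The obstacle to controlling $C$ is that pmfs with nearly equal objective values can produce very different gradients.

## 2. APPROACH AND ANALYSIS

We compare the two optimal solutions directly. Their difference changes sign at most once as the loss increases. No cancellation can then occur in the suitably centered difference of objective values, so a bound on values is already an $\ell_1$ bound on weights. The comparison holds for every subset $\mathcal M$, and it needs no renormalization, feasibility estimate or exceptional event.

Propositions 1 and 2 and Theorem 3 make up the whole proof. They give (3) in the stronger mean-square form, for all $M$ and $\rho$, without the continuity condition, and with an explicit constant. Theorem 4 is a supplement that improves the constant for smooth $\phi$.

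The ingredients are classical. Proposition 1 is Lagrangian sensitivity analysis, with multiplier bounds like those in [8, Lemma 3.3]. Proposition 2 uses the exchange argument behind proximity theorems for separable convex programs, as in Hochbaum and Shanthikumar [5]. Centering at a sign change is the device of the Karlin–Novikoff cut criterion [6].

Fix $\theta$ and assume throughout that $P^*$ is unique, so that the losses are not all equal. Let $z_n$ be the loss $l(\theta,\xi_n)$, shifted and scaled so that $\min z_n=0$ and $\max z_n=1$. This changes no maximizer. Define

$$g_n=\nabla_\theta l(\theta,\xi_n),\qquad G=\max_n\|g_n\|_2,\qquad w_n=Np_n^*,\qquad v_m=M\hat p_m^*,\qquad h_m=v_m-w_m .$$

If (2) has several solutions, we take one of least divergence. This agrees with [2, Propositions 1 and 2], which spread the mass evenly over tied maximal losses. Remark 1 covers every other choice.

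For a scalar or vector sequence $f$, let $\langle f\rangle_N$ and $\langle f\rangle_{\mathcal M}$ denote its averages over the data set and over $\mathcal M$. Put $e(f)=\langle f\rangle_{\mathcal M}-\langle f\rangle_N$ and $s(f)^2=\langle\|f-\langle f\rangle_N\|_2^2\rangle_N$. The only fact we need about the sampling is the variance of a sample mean [10]:

$$\mathbb E\|e(f)\|_2^2=\frac N{N-1}\Big(\frac1M-\frac1N\Big)s(f)^2\le\frac{2s(f)^2}{c^2}\,\eta_M^2 .\tag{4}$$

**PROPOSITION 1.** *For every $\mathcal M$, every solution of (2) and every $t\in[0,1]$,*

$$|\langle(z-t)h\rangle_{\mathcal M}|\le B:=|e(w)|+\frac{\eta_M+|e(\phi(w))|}{\rho}.$$

*Proof.* The uniform pmf is positive and strictly feasible in (1). The Lagrange multiplier theorem [9, Theorems 28.1 and 28.2] thus provides $\alpha\ge0$ and $\lambda\in\mathbb R$ such that $\alpha\langle\phi(w)\rangle_N=\alpha\rho$ and

$$w_n\ \text{ maximizes }\ u\mapsto(z_n-\lambda)u-\alpha\phi(u)\ \text{ on }\{u\ge0\mid\phi(u)<\infty\}.\tag{5}$$

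Comparison with $u=1$ gives $(z_n-\lambda)(w_n-1)\ge\alpha\phi(w_n)\ge0$. Averaging, we get $\alpha\rho\le\langle z(w-1)\rangle_N\le1$. If $\lambda\notin[0,1]$, the same inequality gives all $w_n-1$ one sign. Then $w\equiv1$ and $\alpha=0$, contradicting (5). Hence $\alpha\in[0,1/\rho]$ and $\lambda\in[0,1]$. The same argument puts the multipliers $\hat\alpha,\hat\lambda$ of (2) in the same ranges.

Now test (5) at $u=v_m$, and its counterpart for (2) at $u=w_m$:

$$\hat\alpha\big(\phi(v_m)-\phi(w_m)\big)+\hat\lambda h_m\ \le\ z_mh_m\ \le\ \alpha\big(\phi(v_m)-\phi(w_m)\big)+\lambda h_m .$$

Subtract $th_m$ and average over $\mathcal M$. We have $\langle h\rangle_{\mathcal M}=-e(w)$, and each divergence constraint holds, with equality if its multiplier is positive. Therefore

$$\hat\alpha\big(\eta_M-e(\phi(w))\big)-(\hat\lambda-t)e(w)\ \le\ \langle(z-t)h\rangle_{\mathcal M}\ \le\ \alpha\big(\eta_M-e(\phi(w))\big)-(\lambda-t)e(w).$$

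Both outer expressions have absolute value at most $B$. ∎

**PROPOSITION 2.** *The sets $\{z_m\mid h_m>0\}$ and $\{z_m\mid h_m<0\}$ have disjoint convex hulls.*

*Proof.* Suppose some point is a convex combination of each set. Subtract the two coefficient vectors and scale the result down. This gives $d\neq0$, supported on $\mathcal M$, with $\sum d_m=\sum z_md_m=0$ and $d_m=\tau_mh_m$ for some $\tau_m\in[0,1]$. The numbers $w_m+d_m$ and $v_m-d_m$ lie between $w_m$ and $v_m$, so they are non-negative, and convexity gives

$$\phi(w_m+d_m)+\phi(v_m-d_m)\le\phi(w_m)+\phi(v_m).\tag{6}$$

The vector $w+d$ has the same mass and objective value as $w$. Since $P^*$ is unique, its divergence must exceed that of $w$. Summing (6) over $\mathcal M$ shows that $v-d$ has smaller divergence than $v$. But $v-d$ has the same mass and objective value as $v$, which contradicts the choice of $v$. ∎

**THEOREM 3.** *Suppose $P^*$ is unique, and let $\Delta$ be the least distance between two distinct values of $z$. Then, for all $1\le M\le N$,*

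$$\big\|\mathbb E[\nabla\hat R_{\mathcal M}(\theta)]-\nabla R(\theta)\big\|_2^2\ \le\ \mathbb E\big\|\nabla\hat R_{\mathcal M}(\theta)-\nabla R(\theta)\big\|_2^2\ \le\ C\eta_M^2,\tag{7}$$

*where*

$$\sqrt C=\frac{2G}{\rho\Delta}+\frac{\sqrt2}{c}\left[\frac{2G}{\Delta}\Big(s(w)+\frac{s(\phi(w))}{\rho}\Big)+s(wg)\right].$$

*Proof.* If $h$ takes both signs, the two intervals of Proposition 2 are at least $\Delta$ apart. Let $t$ be the midpoint of the gap between them. Then $(z-t)h$ has one sign, and $|z_m-t|\ge\Delta/2$ whenever $h_m\ne0$. By Proposition 1,

$$\langle|h|\rangle_{\mathcal M}\le\frac2\Delta\,|\langle(z-t)h\rangle_{\mathcal M}|\le\frac{2B}\Delta .\tag{8}$$

If $h$ does not take both signs, then $\langle|h|\rangle_{\mathcal M}=|e(w)|\le 2B/\Delta$ as well. Next,

$$\big\|\nabla\hat R_{\mathcal M}(\theta)-\nabla R(\theta)\big\|_2=\|\langle hg\rangle_{\mathcal M}+e(wg)\|_2\le G\langle|h|\rangle_{\mathcal M}+\|e(wg)\|_2 .\tag{9}$$

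Insert the bound $2B/\Delta$, take $L^2$ norms, and apply (4) to the three fixed sequences $w$, $\phi(w)$ and $wg$. This gives the second inequality in (7). The first is Jensen's inequality. ∎

**REMARK 1.** Under the hypothesis $\rho\ll1$ of [2], any solution of (2) may be used, at the cost of a larger $C$. It suffices that the variance $V$ of $z$ under $P^*$ be positive. This holds once $\rho<(1-q)\phi(0)$, where $q$ is the largest fraction of the data sharing one loss value.

Indeed, if $\hat\alpha>0$, all solutions have divergence $\rho+\eta_M$, so the proof above applies. If $\hat\alpha=0$, take $t=\hat\lambda$. The counterpart of (5) forces $z\le t$ and $(z-t)v=0$ on $\mathcal M$. Hence $\langle w(z-t)^2\rangle_{\mathcal M}\le\langle(z-t)h\rangle_{\mathcal M}\le B$, and

$$V\le\langle w(z-t)^2\rangle_N\le B':=B+|e(wz^2)|+2|e(wz)|+|e(w)| .$$

It follows that $\langle|h|\rangle_{\mathcal M}\le2+|e(w)|\le3B'/V$. In both cases $\langle|h|\rangle_{\mathcal M}\le 2B/\Delta+3B'/V$, and (9) and (4) finish the argument as before.

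The constant in Theorem 3 is determined by $\phi$, $\rho$, $c$ and the empirical distribution of $(z_n,g_n)$. Although $N$ does not appear in it, $1/\Delta$ is large when there are many distinct losses. Section 3 shows that the hypotheses of [2] admit no constant that is uniform over such data sets. If $\phi$ has positive curvature near $1$, however, the gap $\Delta$ can be replaced by the variance $\sigma^2:=s(z)^2$.

**THEOREM 4.** *Suppose also that $0<\mu\le\phi''\le\kappa\mu$ on $[1-2r,1+2r]$ for some $0<r<\frac12$, and that $\rho<\mu r^2\sigma^2/(2\kappa^2)$. Then (7) holds for all $M$ and any solution of (2), with $C$ depending only on $r,\mu,\kappa,\rho,c,\sigma$ and $G$.*

*Proof.* Write $T(u)=\min\{|u|,r\}$. Let $y$ be either $w$ or $v$, with multipliers $\alpha_y,\lambda_y$. Let $x$ be a vector on the same indices such that $|x_m-1|\le r$ and $\phi'(x_m)$ is an affine function of $z_m$. We claim that there is $t\in[0,1]$ such that $(z-t)(y-x)$ has one sign and, for all $m$,

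$$H\,|z_m-t|\le\kappa\,T(y_m-x_m),\qquad\text{where } H:=\max_kT(y_k-x_k).\tag{10}$$

The inequality is automatic when $|y_m-x_m|\ge r$. If $\alpha_y=0$, take $t=\lambda_y$. By (5), each $m$ with $z_m\ne t$ has $z_m<t$ and $y_m=0$, so $y_m-x_m\le-r$ and the claim holds.

If $\alpha_y>0$, then $(z_m-\lambda_y)/\alpha_y$ is a subgradient of $\phi$ at $y_m$. Subtracting $\phi'(x_m)$ from it leaves $a(z_m)$ for an affine function $a$. By the bounds on $\phi''$ and the monotonicity of subgradients, $a(z_m)$ has the sign of $y_m-x_m$, and

$$|a(z_m)|\ge\mu T(y_m-x_m),\qquad |a(z_m)|\le\kappa\mu|y_m-x_m|\ \text{ if }|y_m-x_m|\le r.$$

Let $t$ minimize $|a|$ on $[0,1]$, with $t=0$ if $a$ is constant. On $[0,1]$, the product $(z-t)a(z)$ has one sign, and

$$|a(z)|=|a(t)|+|a'|\,|z-t|\ge|z-t|\max_{[0,1]}|a|\ge\mu H|z-t| .$$

This proves the claim.

First take $x\equiv1$ and $y=w$. Square (10), average, and use $\phi(u)\ge\frac\mu2T(u-1)^2$. This gives $\sigma^2H^2\le2\kappa^2\rho/\mu<\sigma^2r^2$, so $|w_n-1|<r$ for all $n$. Since $w>0$ and $z$ is not constant, (5) yields $\alpha>0$ and $\phi'(w_n)=(z_n-\lambda)/\alpha$.

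We may therefore take $x=w|_{\mathcal M}$ and $y=v$, with new $t$ and $H$. Multiply (10) by $|z_m-t|$, average, and apply Proposition 1 to get $H\langle(z-t)^2\rangle_{\mathcal M}\le\kappa B$. As $\sigma^2\le\langle(z-t)^2\rangle_N$ and $H\le1$,

$$\sigma^2H\le\kappa B+|e(z^2)|+2|e(z)| .$$

Moreover $\langle|h|\rangle_{\mathcal M}\le3H/r$, because either $\max|h_m|=H$, or $H=r$ and $\langle|h|\rangle_{\mathcal M}\le\langle v+w\rangle_{\mathcal M}\le3$. Now apply (9) and (4), using $s(z),s(z^2),s(w)\le1$, $s(\phi(w))\le\kappa\mu$ and $s(wg)\le2G$. ∎

## 3. EXAMPLES

Theorem 4 applies to every $\phi$ that is $C^2$ near $1$ with $\phi''(1)>0$, and so to both divergences treated in [2]. With $r=\frac14$, one may take $(\mu,\kappa)=(2,1)$ for the $\chi^2$-divergence and $(\mu,\kappa)=(\frac23,3)$ for the Kullback–Leibler divergence. For a fixed small $\rho$, a single constant then serves data sets of every size, provided $G$ is bounded and $\sigma$ is bounded away from zero.

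Such uniformity fails for general $\phi$. Take $\phi(u)=|u-1|$, which meets the continuity condition of [2] because $|\phi(u(1+\zeta))-\phi(u)|\le\zeta\phi(u)+\zeta$ for $\zeta>0$. Fix any $\rho\in(0,1)$ and consider, at $\theta=0$, the losses

$$l(\theta,\xi_n)=\frac{n-1}{N-1}+\theta\,\mathbb I\{n=N\}+\theta^2 .$$

Here $G=1$ and $\sigma^2\ge\frac1{12}$. The unique $P^*$ moves mass $\rho/2$ from the smallest losses to the largest, so $\nabla R(0)=\frac1N+\frac\rho2$.

Let $N$ be large and even, and let $M=N/2$. The sub-gradient equals $\frac1M+\frac{\rho+\eta_M}2$ if $N\in\mathcal M$ and $0$ otherwise, each with probability $\frac12$. The bias thus has magnitude $(\rho-\eta_M)/4$, which tends to $\rho/4$, while $\eta_M^2=c^2N^{-(1-\delta)}$. Any constant in (3) must grow at least like $N^{1-\delta}$ along this family. In the generality of [2], a data-dependent constant is therefore unavoidable. Li [8] uses a similar rarely sampled point to obtain lower bounds for estimating the optimal value.
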